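# The exact convergence rate of the augmented Lagrangian method for sparse group Lasso problems, attained with one Newton step per iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Zhang, Sun and Toh proved upper bounds on the linear convergence rate of an inexact augmented Lagrangian method for the non-overlapping sparse group Lasso. We determine this rate exactly, and we allow the groups to overlap. Under a summable relative error criterion, either the method terminates, or the primal-dual error is asymptotic to a fixed nonzero vector times $\prod_{i<k}(1+\nu\sigma_i)^{-1}$. Here $\{\sigma_i\}$ is any nondecreasing sequence of penalty parameters, and $\nu>0$ is an eigenvalue of a quadratic form on a polyhedral cone. We then show that, when the penalty parameters tend to infinity at a controlled speed, all but finitely many subproblems can be solved to the required accuracy by a single linear system. Neither result assumes strict complementarity, uniqueness of the solution, or a rank condition.

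## 1 Introduction

This paper concerns the speed at which the augmented Lagrangian method (ALM) solves the sparse group Lasso (SGLasso) problem
$$\min_{x\in\mathbb R^n}\ \frac12\|Ax-b\|^2+\lambda_1\|x\|_1+\sum_{l=1}^g\lambda_{2,l}\|x_{G_l}\|. \tag{1}$$
The data are $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, nonnegative weights $\lambda_1,\lambda_{2,l}$, and groups $G_l\subseteq\{1,\dots,n\}$.

Zhang, Zhang, Sun and Toh [23] applied the ALM to the dual of (1) when the groups form a partition. Their main result [23, Theorem 4.1] gives Q-linear convergence of the distance from the primal iterate to the solution set, and R-linear convergence of the dual infeasibility and the dual objective values. For exact solves their contraction factor is $\kappa/\sqrt{\kappa^2+\sigma_k^2}$, where $\sigma_k$ is the penalty parameter and $\kappa$ is an error bound modulus. The analysis builds on Rockafellar [19] and on Cui, Sun and Toh [5].

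Related estimates are due to Tomioka, Suzuki and Sugiyama [21] and to Li, Sun and Toh [17]. Later work gives primal-dual rates under second order conditions [11] and improved local rates for degenerate problems [7]. All of these are upper bounds. For smooth nondegenerate programs the true rate follows from a classical eigenvalue analysis [2]. That analysis does not cover (1), where the iteration need not be differentiable at its limit and the limit need not be isolated.

Our first result, Theorem 4.1, replaces the bounds of [23] by an asymptotic formula. It shows that the primal error, the dual error and the dual infeasibility all have the exact asymptotic Q-factor $1/(1+\nu\sigma_k)$. The number $\nu$ lies in a finite set determined by the limit point. For bounded penalties our hypotheses are weaker than those of [23]. For unbounded penalties we need a tighter inner tolerance, and we show that it cannot be relaxed.

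A rate per outer iteration says nothing about the cost of the subproblems, whose conditioning deteriorates as $\sigma_k$ grows. In smooth nonlinear programming, one inner iteration eventually suffices under nondegeneracy assumptions [4]. Fernández and Solodov [10] showed that two quadratic programs per subproblem are enough for local superlinear convergence. For composite problems, recent fast convergence results for Newton methods rely on strict complementarity [14], on tilt stability [18], or, for the SGLasso, on a rank condition that forces uniqueness [6]. Proximal Newton methods allow degenerate solutions [16], but they solve a nonsmooth problem at each step.

Our second result, Theorem 4.2, needs none of these conditions. It shows that one Newton step on a suitable subspace eventually passes the stopping test of the ALM at every iteration.

Several ideas in the proofs are borrowed. We view the normalized iteration as an inverse power method with a decreasing Rayleigh quotient, as is done for homogeneous functionals in [3, 12]. The eigenvalues are the cone-constrained eigenvalues of [20]. The finite length argument follows the Łojasiewicz pattern of [1]. Selecting indices by comparison with a power of a residual goes back to [9, 22].

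We work throughout in the following setting. It contains (1) with arbitrary groups, because $\|x\|_1$ is a sum of Euclidean norms.

**Assumption 1.1.** *The regularizer is*
$$p(x)=\sum_{l=1}^N\omega_l\|P_lx\|, \tag{2}$$
*where $\omega_l>0$ and the $P_l$ are linear maps from $\mathbb R^n$ to Euclidean spaces.*

As in [23], the proximal mapping of $p$ is evaluated exactly. It has a closed form for disjoint or tree-structured groups [15]. For general overlaps it needs its own solver, whose cost we do not count.

Section 2 collects preliminary facts. Section 3 approximates $\partial p$ by a polyhedral multifunction and studies the proximal sequences of this model. The two theorems are proved in Section 4, and Section 5 concludes.

**Notation.** We write $\Pi_S$ for the projection onto a closed convex set $S$, and $\mathrm{Prox}_{\sigma p}=(I+\sigma\partial p)^{-1}$. For a closed convex cone $K$ with polar $K^\circ$, the graph of the normal cone mapping is
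$$\operatorname{gph}N_K=\{(w,\zeta)\in K\times K^\circ:\langle w,\zeta\rangle=0\}.$$
For a symmetric matrix $Q$ and a subspace $L$, $Q_L$ is the restriction of $\Pi_LQ$ to $L$. Given penalty parameters $\sigma_k\ge\sigma_0>0$, we put
$$\pi_k(\nu):=\prod_{i=0}^{k-1}(1+\nu\sigma_i)^{-1}. \tag{3}$$
We write $a_k\sim a_k'$ if $a_k/a_k'\to1$, and $a_k\asymp a_k'$ if the ratio is eventually bounded above and away from zero. The positive constants $c,C$ may change from line to line. Like the constants in $O(\cdot)$, they may depend on the problem and on the run, but not on $k$.

## 2 Preliminaries

The primal and dual problems are
$$\text{(P)}\quad\min_x\ h(x):=\tfrac12\|Ax-b\|^2+p(x),$$
$$\text{(D)}\quad\max_{y,z}\ D(y,z):=-\langle b,y\rangle-\tfrac12\|y\|^2-p^*(z)\quad\text{s.t.}\quad A^*y+z=0.$$
The function $h$ is a continuous coercive function of $(Ax,P_1x,\dots,P_Nx)$, so the solution set $\Omega$ of (P) is nonempty. Let $\bar h$ be the optimal value. The vectors $\bar y:=Ax-b$ and $\bar z:=-A^*\bar y$ are the same for all $x\in\Omega$, and $(\bar y,\bar z)$ is the unique solution of (D).

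Since $p$ is sublinear, $z\in\partial p(x)$ if and only if $z\in\partial p(0)$ and $\langle z,x\rangle=p(x)$. We have $\bar z\in\partial p(x)$ for $x\in\Omega$, so we may fix vectors $u_l$ with $\bar z=\sum_lP_l^*u_l$ and $\|u_l\|\le\omega_l$. Define
$$\phi_l(x):=\omega_l\|P_lx\|-\langle u_l,P_lx\rangle\ge0,\qquad \Gamma_l:=\begin{cases}\mathbb R_+u_l,&\|u_l\|=\omega_l,\\ \{0\},&\|u_l\|<\omega_l.\end{cases}$$
Then $\phi_l(x)=0$ if and only if $P_lx\in\Gamma_l$. Expanding the square in $h$ gives
$$h(x)-\bar h=\tfrac12\|Ax-b-\bar y\|^2+\sum_l\phi_l(x). \tag{4}$$
We also have
$$\operatorname{dist}^2(P_lx,\Gamma_l)\le C\|x\|\,\phi_l(x)\qquad\forall x\in\mathbb R^n. \tag{5}$$
If $\|u_l\|<\omega_l$, this follows from $\phi_l(x)\ge(\omega_l-\|u_l\|)\|P_lx\|$. Otherwise it follows from the identity $\big\|P_lx-\|P_lx\|u_l/\omega_l\big\|^2=2\|P_lx\|\phi_l(x)/\omega_l$.

We use Hoffman's bound [13] in the following form. If finitely many linear maps $B_i$ and polyhedra $S_i$ define a nonempty set $S=\{x:B_ix\in S_i\ \forall i\}$, then $\operatorname{dist}^2(x,S)\le C\sum_i\operatorname{dist}^2(B_ix,S_i)$ for all $x$. The next proof is the standard one for disjoint groups (see [24] and [6, Lemma 3.1]). Overlaps do not affect it.

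**Proposition 2.1.** *For every bounded set there is $\kappa>0$ such that all $x$ in the set satisfy*
$$\operatorname{dist}^2(x,\Omega)\le\kappa(h(x)-\bar h),\qquad \operatorname{dist}(x,\Omega)\le\kappa\operatorname{dist}(0,\partial h(x)).$$

*Proof.* By (4), $\Omega=\{x:Ax=b+\bar y,\ P_lx\in\Gamma_l\ \forall l\}$. Hoffman's bound, (4) and (5) give the first inequality. The second follows because $h(x)-\bar h\le\operatorname{dist}(0,\partial h(x))\operatorname{dist}(x,\Omega)$. □

We also need Robinson's reduction lemma [8, Lemma 2E.4], stated here for cones.

**Lemma 2.1.** *Let $K$ be a polyhedral cone, $(v,\mu)\in\operatorname{gph}N_K$ and $K':=(K+\mathbb Rv)\cap\mu^\perp$. For all sufficiently small $(w,\zeta)$,*
$$(v+w,\mu+\zeta)\in\operatorname{gph}N_K\iff(w,\zeta)\in\operatorname{gph}N_{K'}.$$

## 3 A polyhedral model of $\partial p$

### 3.1 Approximation of the graph

Fix $\bar x\in\Omega$ and put
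$$I_0:=\{l:P_l\bar x=0\},\qquad\phi^0:=\sum_{l\in I_0}\phi_l,\qquad\phi^+:=\sum_{l\notin I_0}\phi_l.$$
The convex function $\phi^+$ is smooth near $\bar x$ and attains its minimum value $0$ there. Define
$$H:=\nabla^2\phi^+(\bar x),\qquad Q:=A^*A+H,\qquad K:=\{w:P_lw\in\Gamma_l\ \forall l\in I_0\}. \tag{6}$$
The matrices $H$ and $Q$ are positive semidefinite, and $K$ is a polyhedral cone.

**Proposition 3.1.** *The following estimates hold uniformly as $\rho\to0$.*

(a) *If $z\in\partial p(x)$ and $\rho=\|x-\bar x\|+\|z-\bar z\|$, then*
$$\operatorname{dist}(x-\bar x,K)=O(\rho\|x-\bar x\|),\quad \operatorname{dist}(z-\bar z,K^\circ)=O(\|x-\bar x\|),\quad\phi^0(x)=O(\rho^3), \tag{7}$$
*and some $(w,\zeta)\in\operatorname{gph}N_K$ satisfies*
$$x-\bar x=w+O(\rho^{3/2}),\qquad z-\bar z=Hw+\zeta+O(\rho^{3/2}). \tag{8}$$

(b) *If $(w,\zeta)\in\operatorname{gph}N_K$ and $\rho=\|w\|+\|\zeta\|$, then some $(x,z)\in\operatorname{gph}\partial p$ satisfies (8).*

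*Proof.* Let $z\in\partial p(x)$, $d:=x-\bar x$, and
$$\chi:=z-\bar z-\nabla\phi^+(x)=z-\bar z-Hd+O(\|d\|^2).$$
Since $\phi^0(\bar x+\cdot)=\phi^0$, we have $\chi\in\partial\phi^0(d)$. The function $\phi^0$ is sublinear and vanishes on $K$. Hence $\chi\in K^\circ$ and
$$0\le\phi^0(d)=\langle\chi,d\rangle\le\|\chi\|\operatorname{dist}(d,K).$$
Hoffman's bound and (5) give $\operatorname{dist}^2(d,K)\le C\|d\|\phi^0(d)$. Therefore $\operatorname{dist}(d,K)\le C\|\chi\|\|d\|$, and (7) follows.

Both $\partial p$ and $H+N_K$ are maximal monotone. Thus each $u\in\mathbb R^n$ determines unique pairs $(x,z)\in\operatorname{gph}\partial p$ and $(w,\zeta)\in\operatorname{gph}N_K$ with
$$(x-\bar x)+(z-\bar z)=u=w+(Hw+\zeta).$$
By monotonicity, each of the four summands has norm at most $\|u\|$. In both (a) and (b), define $u$ from the given pair and let it determine the other pair. Then $d,\chi,w,\zeta$ are all $O(\rho)$, and
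$$(I+H)(d-w)=\zeta-\chi+O(\rho^2).$$
Take the inner product with $d-w$. Since $\langle\zeta,w\rangle=0$, $\langle\chi,d\rangle\ge0$ and $\langle\chi,w\rangle\le0$, we get
$$\|d-w\|^2\le\langle\zeta,d\rangle+O(\rho^3)\le\|\zeta\|\operatorname{dist}(d,K)+O(\rho^3)=O(\rho^3).$$
This is the first estimate in (8). The second follows from the two expressions for $u$. □

### 3.2 Proximal sequences of the model

In this subsection $K$ is any polyhedral cone and $Q$ is any symmetric positive semidefinite matrix. Following [20], call $\nu$ an *eigenvalue of $Q$ on $K$*, with eigenvector $v\ne0$, if $(v,\nu v-Qv)\in\operatorname{gph}N_K$.

Let $\Sigma$ be the finite set of all eigenvalues of the operators $Q_L$, where $L$ runs over the spans of the faces of $K$. If $v$ lies in the relative interior of a face with span $L$, then $N_K(v)\subseteq L^\perp$. Hence every eigenvalue of $Q$ on $K$ belongs to $\Sigma$.

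The *residual* of a sequence $(w^k,\zeta^k)\in\operatorname{gph}N_K$, defined for all large $k$, is
$$E^k:=\sigma_k^{-1}(w^{k+1}-w^k)+Qw^{k+1}+\zeta^{k+1}. \tag{9}$$
Taking the inner product with $w^k$ and using $\langle\zeta^{k+1},w^k\rangle\le0$, we obtain
$$\sigma_k^{-1}\|w^k\|\le(\|Q\|+\sigma_0^{-1})\|w^{k+1}\|+\|E^k\|. \tag{10}$$

**Lemma 3.1.** *Suppose that, for large $k$, $w^k\neq0$ and $\|E^k\|\le\epsilon_k\|w^{k+1}\|$, where $\sum\epsilon_k<\infty$. Suppose also that $\|w^k\|=O(\pi_k(\gamma))$ for some $\gamma>0$. Then there are $\nu\ge\gamma$ and $v\ne0$ such that*
$$(w^k,\zeta^k)/\pi_k(\nu)\to(v,\nu v-Qv)\in\operatorname{gph}N_K.$$

*Proof.* Put
$$v^k:=\frac{w^k}{\|w^k\|},\quad R_k:=\langle v^k,Qv^k\rangle,\quad\Delta_k:=\|v^{k+1}-v^k\|,\quad\alpha_k:=\frac{\|w^k\|}{\sigma_k\|w^{k+1}\|},\quad\theta_k:=\alpha_k-\frac1{\sigma_k}.$$
Then $\|w^{k+1}\|=\|w^k\|/(1+\theta_k\sigma_k)$, and $\alpha_k$ is bounded by (10). Dividing (9) by $\|w^{k+1}\|$ gives
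$$(Q+\sigma_k^{-1}I)v^{k+1}+\zeta^{k+1}/\|w^{k+1}\|=\alpha_kv^k+f^k,\qquad\|f^k\|\le\epsilon_k. \tag{11}$$
The inner product of (11) with $v^{k+1}$ yields
$$|\theta_k-R_{k+1}|\le\tfrac12\alpha_k\Delta_k^2+\epsilon_k. \tag{12}$$
Since $v^k$ and $v^{k+1}$ are unit vectors, convexity and (11) yield
$$R_k-R_{k+1}\ge2\langle(Q+\sigma_k^{-1}I)v^{k+1},v^k-v^{k+1}\rangle\ge\alpha_k\Delta_k^2-2\epsilon_k\Delta_k. \tag{13}$$
As $R_k\ge0$ and $\Delta_k\le2$, it follows that $R_k$ converges to some $\nu\ge0$ and that $\sum\alpha_k\Delta_k^2<\infty$. By (12), $\theta_k\to\nu$. If $\nu<\gamma$, then $\|w^k\|/\pi_k(\gamma)$ would grow at least geometrically. Hence $\nu\ge\gamma$, and $\alpha_k\ge\nu/2$ for large $k$.

Let $a_k:=R_k-\nu$. By (13) and Young's inequality, there is $C_0>0$ such that, for large $k$,
$$\Delta_k^2+\epsilon_k^2\le(4/\nu)(a_k-a_{k+1}+C_0^2\epsilon_k^2). \tag{14}$$
Let $L$ be the span of the face of $K$ that has $v^{k+1}$ in its relative interior. Projecting (11) onto $L\cap(v^{k+1})^\perp$ gives
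$$\|Q_Lv^{k+1}-R_{k+1}v^{k+1}\|\le\alpha_k\Delta_k+\epsilon_k.$$
Choose $c>0$ such that every point of $\Sigma\setminus\{\nu\}$ is at distance at least $c$ from $\nu$. Expanding $v^{k+1}$ in an eigenbasis of $Q_L$, we find
$$c|a_{k+1}|\le\|Q_Lv^{k+1}-\nu v^{k+1}\|^2=\|Q_Lv^{k+1}-R_{k+1}v^{k+1}\|^2+a_{k+1}^2.$$
Since $a_k\to0$, the last two displays and (14) give a constant $C_1\ge1$ with
$$|a_{k+1}|\le C_1(a_k-a_{k+1}+C_0^2\epsilon_k^2)\quad\text{for large }k.$$
Use this with $a_{k+1}$ and then with $-a_{k+1}$ on the left. With $\vartheta:=\sqrt{C_1/(1+C_1)}<1$, the positive and negative parts of $a_k$ satisfy
$$\sqrt{a_{k+1}^+}\le\vartheta\sqrt{a_k^+}+C_0\epsilon_k,\qquad\sqrt{a_k^-}\le\vartheta\sqrt{a_{k+1}^-}+C_0\epsilon_k.$$
Summing over finite ranges and using the boundedness of $a_k$, we obtain $\sum\sqrt{|a_k|}<\infty$.

Now (14) gives $\sum\Delta_k<\infty$, so $v^k$ converges. Also, (12) gives $\sum|\theta_k-\nu|<\infty$. The positive numbers $(1+\theta_k\sigma_k)/(1+\nu\sigma_k)$ differ from $1$ by at most $|\theta_k-\nu|/\nu$, so their product converges to a positive limit. Thus $w^k/\pi_k(\nu)$ converges to some $v\neq0$. The limit of $\zeta^k/\pi_k(\nu)$ follows from (11), and $\operatorname{gph}N_K$ is closed. □

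Lemma 3.1 is enough for Theorem 4.1. For Theorem 4.2 we need the lower order terms as well. They are obtained from the following dichotomy.

**Lemma 3.2.** *Let $\beta_k\ge0$ and $\epsilon_k>0$ satisfy $\epsilon_{k+1}/\epsilon_k\to0$ and $\beta_k\le C(\beta_{k+1}+\epsilon_k)$ for large $k$. Then either $\beta_k=O(\epsilon_k)$, or $\beta_k\ge c^k$ for some $c>0$ and all large $k$.*

*Proof.* If $k$ is large and $\beta_k>2C\epsilon_k$, then
$$\beta_{k+1}\ge\beta_k/C-\epsilon_k>\beta_k/(2C)>\epsilon_k\ge2C\epsilon_{k+1}.$$
By induction, one such $k$ gives the second alternative. If there is none, the first holds. □

**Lemma 3.3.** *Let $\sigma_k\to\infty$. Let $t_k>0$ satisfy $t_{k+1}\asymp t_k/\sigma_k$ and $t_k=O(\pi_k(\gamma))$ for some $\gamma>0$. Suppose that $\|w^k\|\sim t_k$ and $\|E^k\|=O(t_k^{0.2}t_{k+1})$. Then there exist an integer $1\le J\le n$, numbers $0<\nu_1<\dots<\nu_J$, nonzero orthogonal vectors $v_1,\dots,v_J$, and coefficients $c_{j,k}\sim\pi_k(\nu_j)$ with the following properties. Here $\mu_j:=\nu_jv_j-Qv_j$ and $\xi^k:=w^k-\sum_jc_{j,k}v_j$.*

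(a) *We have $\|\xi^k\|=O(t_k^{1.2})$, and $\|\xi^k\|/t_k\le C(\|\xi^{k+1}\|+\|E^k\|)/t_{k+1}$ for large $k$.*

(b) *For large $k$, $\ \sum_jc_{j,k}(1+\nu_j\sigma_k)^{-1}(v_j,\mu_j)\in\operatorname{gph}N_K$.*

(c) *Each $v_j$ lies in $\operatorname{span}K$. Each $\mu_j$ lies in every subspace that contains $\zeta^k$ for all large $k$.*

*Proof.* Start with $K_0:=K$ and $(w_0^k,\zeta_0^k):=(w^k,\zeta^k)$. Suppose that we have constructed a polyhedral cone $K_j$ and a sequence $(w_j^k,\zeta_j^k)\in\operatorname{gph}N_{K_j}$, with residual $E_j^k$, such that
$$w_j^k\perp v_1,\dots,v_j,\qquad\|w_j^k\|\le\|w^k\|,\qquad\|E_j^k\|\le\|E^k\|.$$
By (10), the numbers $\beta_k:=\|w_j^k\|/t_k$ satisfy $\beta_k\le C(\beta_{k+1}+\|E^k\|/t_{k+1})$. Since $t_{k+1}/t_k\to0$, Lemma 3.2 applies with $\epsilon_k=t_k^{0.2}$.

Case 1: $\beta_k=O(t_k^{0.2})$. This is impossible for $j=0$. We stop with $J:=j$, and (a) holds with $\xi^k=w_J^k$.

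Case 2: $\beta_k\ge c^k$ for large $k$. Then $\|E_j^k\|/\|w_j^{k+1}\|=O(t_k^{0.2}c^{-k})$ is summable. Lemma 3.1, applied on $K_j$, provides $\nu=\nu_{j+1}$ and $v=v_{j+1}$, and $v$ is orthogonal to $v_1,\dots,v_j$. With $\mu:=\nu v-Qv$, set
$$c_{j+1,k}:=\frac{\langle w_j^k,v\rangle}{\|v\|^2},\qquad(w_{j+1}^k,\zeta_{j+1}^k):=(w_j^k,\zeta_j^k)-c_{j+1,k}(v,\mu),\qquad K_{j+1}:=(K_j+\mathbb Rv)\cap\mu^\perp.$$
Then $c_{j+1,k}\sim\pi_k(\nu)$, and the new pair is $o(\pi_k(\nu))$. In particular, an eigenvalue found at the next stage must exceed $\nu$. Dividing by $c_{j+1,k}$ and applying Lemma 2.1 shows that the new pair lies in $\operatorname{gph}N_{K_{j+1}}$ for large $k$.

The vector $w_{j+1}^k$ is the projection of $w_j^k$ onto $v^\perp$. We have $\zeta_{j+1}^k\perp v$ because $\pm v\in K_{j+1}$. Moreover, $\langle Qw_{j+1}^k,v\rangle=\langle w_{j+1}^k,\nu v-\mu\rangle=0$. Thus $E_{j+1}^k\perp v$. On the other hand, $E_j^k-E_{j+1}^k$ is a multiple of $v$, because $Qv+\mu=\nu v$. Hence $\|E_{j+1}^k\|\le\|E_j^k\|$, and the construction continues.

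By orthogonality, Case 1 occurs for some $j\le n$. Part (c) follows by induction from the construction. In (b), the $j$-th coefficient is $\sim\pi_{k+1}(\nu_j)$, so the ratio of each coefficient to the preceding one tends to zero. Lemma 2.1 then shows, successively for $i=J-1,\dots,0$, that the partial sum over $j>i$ lies in $\operatorname{gph}N_{K_i}$ for large $k$. □

## 4 An inexact augmented Lagrangian method

Eliminating $z$ from the augmented Lagrangian of (D) leaves, up to a constant, the function
$$\psi_k(y):=\langle b,y\rangle+\tfrac12\|y\|^2+\tfrac1{2\sigma_k}\|X_k(y)\|^2,\qquad X_k(y):=\mathrm{Prox}_{\sigma_kp}(x^k-\sigma_kA^*y).$$
It is strongly convex, with Lipschitz gradient $\nabla\psi_k(y)=b+y-AX_k(y)$.

---
**Algorithm 1:** The inexact ALM for (D)

Choose $x^0\in\mathbb R^n$ and $\sigma_0>0$. For $k=0,1,\dots$:

**Step 1.** For a tolerance $\eta_k\ge0$, find $y=y^{k+1}$ such that
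$$\|\nabla\psi_k(y)\|\le(\eta_k/\sigma_k)\|X_k(y)-x^k\|. \tag{15}$$

**Step 2.** Set $x^{k+1}=X_k(y^{k+1})$ and $z^{k+1}=(x^k-x^{k+1})/\sigma_k-A^*y^{k+1}$.

**Step 3.** Choose $\sigma_{k+1}\ge\sigma_k$.

---

This is Algorithm 1 of [23], and (15) is its criterion (B′) with $\delta_k:=\eta_k/\sqrt{\sigma_k}$. We always assume that $\sup_k\delta_k<1$. The absolute criterion (A′) of [23] is not needed. Write
$$e^{k+1}:=\nabla\psi_k(y^{k+1}),\qquad s^k:=A^*y^k+z^k,\qquad d_k:=\operatorname{dist}(x^k,\Omega).$$
Then $s^{k+1}=(x^k-x^{k+1})/\sigma_k$ and $\|e^{k+1}\|\le\eta_k\|s^{k+1}\|$. For $k\ge1$ we have $z^k\in\partial p(x^k)$ and $s^k-A^*e^k\in\partial h(x^k)$. Since $p(x^k)=\langle z^k,x^k\rangle$ and $p^*(z^k)=0$, the duality gap is
$$h(x^k)-D(y^k,z^k)=\tfrac12\|e^k\|^2+\langle s^k,x^k\rangle. \tag{16}$$

### 4.1 Exact convergence rates for Algorithm 1

The first lemma gives global bounds of the kind in [23, Theorem 4.1], now for arbitrary groups. Its key inequality (18) is essentially that of [21].

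**Lemma 4.1.** *The sequence $(x^k,y^k,z^k)$ converges to $(\bar x,\bar y,\bar z)$ for some $\bar x\in\Omega$. The numbers $t_k:=\|x^k-\bar x\|$ are nonincreasing, and $d_k\le t_k\le2d_k$. There is $\kappa>0$, depending only on the data and $x^0$, such that, with $\kappa_k:=\kappa(1+\|A\|\eta_k)$ and for all $k\ge0$,*
$$d_{k+1}\le\Big(1+\frac{2\sigma_k}\kappa+\frac{(1-\delta_k^2)\sigma_k^2}{\kappa_k^2}\Big)^{-1/2}d_k,\qquad\|s^{k+1}\|\le\frac{d_k}{\sigma_k\sqrt{1-\delta_k^2}}. \tag{17}$$
*The duality gap at iteration $k+1$ is $O(d_k/\sigma_k)$.*

*Proof.* Let $x\in\Omega$ and $a:=A(x^{k+1}-x)$. The subgradient inequality for $p$ and the exact expansion of the quadratic part of $h$ give
$$\langle s^{k+1},x^{k+1}-x\rangle\ge h(x^{k+1})-\bar h+\tfrac12\|a\|^2+\langle e^{k+1},a\rangle\ge h(x^{k+1})-\bar h-\tfrac12\|e^{k+1}\|^2.$$
Since $x^k=x^{k+1}+\sigma_ks^{k+1}$, it follows that
$$\|x^{k+1}-x\|^2+2\sigma_k(h(x^{k+1})-\bar h)+(1-\delta_k^2)\sigma_k^2\|s^{k+1}\|^2\le\|x^k-x\|^2. \tag{18}$$
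Thus the iterates stay in the ball of radius $d_0$ about $\Pi_\Omega(x^0)$. Take $\kappa$ from Proposition 2.1 for this ball. Then
$$d_{k+1}^2\le\kappa(h(x^{k+1})-\bar h),\qquad d_{k+1}\le\kappa_k\|s^{k+1}\|.$$
Choosing $x=\Pi_\Omega(x^k)$ in (18) proves (17), so $d_k\to0$.

By (18), all iterates after $x^k$ lie within $d_k$ of $\Pi_\Omega(x^k)$. Hence $x^k\to\bar x\in\Omega$ and $t_k\le2d_k$. Monotonicity of $t_k$ also follows from (18). Finally, $\|e^{k+1}\|^2\le\sigma_k\|s^{k+1}\|^2=O(d_k^2/\sigma_k)$. This gives $y^k=Ax^k-b+e^k\to\bar y$ and $z^k=s^k-A^*y^k\to\bar z$. With (16), it also bounds the gap. □

If some $x^k$ lies in $\Omega$, then all later iterates are optimal by (17). Otherwise we call the run *nonterminating*. From now on, $H$, $Q$ and $K$ are given by (6) at the limit $\bar x$. We can now state the main result.

**Theorem 4.1.** *Consider a nonterminating run of Algorithm 1 with $\sum_k\eta_k<\infty$. There is an eigenvalue $\nu>0$ of $Q$ on $K$, with an eigenvector $v\neq0$, such that, with $\pi_k:=\pi_k(\nu)$,*
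$$\frac{(x^k,y^k,z^k)-(\bar x,\bar y,\bar z)}{\pi_k}\to(v,\ Av,\ \nu v-A^*Av), \tag{19a}$$
$$\frac{\operatorname{dist}(x^k,\Omega)}{\pi_k}\to\|v\|,\qquad\frac{A^*y^k+z^k}{\pi_k}\to\nu v, \tag{19b}$$
$$\frac{h(x^k)-\bar h}{\pi_k^2}\to\frac\nu2\|v\|^2,\qquad\frac{h(x^k)-D(y^k,z^k)}{\pi_k}\to\nu\langle v,\bar x\rangle. \tag{19c}$$
*Consequently, if $\mathcal E_k$ is any of*
$$\|x^k-\bar x\|,\quad\operatorname{dist}(x^k,\Omega),\quad\|(y^k,z^k)-(\bar y,\bar z)\|,\quad\|A^*y^k+z^k\|,\quad(h(x^k)-\bar h)^{1/2},$$
*then $\mathcal E_{k+1}/\mathcal E_k\sim1/(1+\nu\sigma_k)$.*

*Proof.* Since $\eta_k$ is bounded, $\gamma:=\inf_k\sqrt{1-\delta_k^2}/\kappa_k$ lies in $(0,1/\kappa]$. By (17), $d_{k+1}\le d_k/(1+\gamma\sigma_k)$. Hence $t_k=O(\pi_k(\gamma))$ and $t_{k+1}=O(t_k/\sigma_k)$.

We next bound $t_{k+1}$ from below. The definitions give
$$\sigma_k^{-1}(x^k-x^{k+1})=A^*A(x^{k+1}-\bar x)+(z^{k+1}-\bar z)+A^*e^{k+1}, \tag{20}$$
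and $\sigma_k\|e^{k+1}\|\le2\eta_kt_k$. Therefore
$$x^k-\bar x=\sigma_k(z^{k+1}-\bar z)+O(\sigma_kt_{k+1})+o(t_k).$$
By (7), it follows that
$$\operatorname{dist}(x^k-\bar x,K^\circ)\le C\sigma_kt_{k+1}+o(t_k),\qquad\operatorname{dist}(x^k-\bar x,K)=o(t_k).$$
By Moreau's decomposition, the squares of these two distances add up to $t_k^2$. Thus $t_k=O(\sigma_kt_{k+1})$. Using (20) once more, we obtain
$$t_{k+1}\asymp t_k/\sigma_k,\qquad\|e^{k+1}\|=O(\eta_kt_{k+1}),\qquad\|z^k-\bar z\|=O(t_k). \tag{21}$$

Proposition 3.1(a) now provides $(w^k,\zeta^k)\in\operatorname{gph}N_K$ with
$$x^k-\bar x=w^k+O(t_k^{3/2}),\qquad z^k-\bar z=Hw^k+\zeta^k+O(t_k^{3/2}). \tag{22}$$
In particular, $\|w^k\|\sim t_k$. By (20)–(22), the residual (9) of this sequence satisfies
$$\|E^k\|\le\|A\|\|e^{k+1}\|+Ct_k^{1/2}t_{k+1}=O\big((\eta_k+t_k^{1/2})\,t_{k+1}\big). \tag{23}$$
Since $\sum(\eta_k+t_k^{1/2})<\infty$, Lemma 3.1 gives $\nu>0$ and $v\ne0$ with $(w^k,\zeta^k)/\pi_k\to(v,\nu v-Qv)\in\operatorname{gph}N_K$. Together with (21), (22) and $y^k-\bar y=A(x^k-\bar x)+e^k$, this proves (19a). The second limit in (19b) follows.

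For $x\in\Omega$, monotonicity of $\partial h$ gives $\langle s^k-A^*e^k,x^k-x\rangle\ge0$. Dividing by $\pi_k$ and passing to the limit, we get $\langle v,\bar x-x\rangle\ge0$. Hence
$$\langle v,x^k-\bar x\rangle/\|v\|\le d_k\le t_k,$$
which proves the first limit in (19b).

By (4), (7) and (21), $h(x^k)-\bar h=\frac12\langle x^k-\bar x,Q(x^k-\bar x)\rangle+O(t_k^3)$. Since $\langle v,Qv\rangle=\nu\|v\|^2$, this gives the first limit in (19c). The second follows from (16).

Finally, $(Av,\nu v-A^*Av)\ne0$. Thus $\mathcal E_k/\pi_k$ has a positive limit in each of the five cases, which proves the last assertion. □

**Remark 4.1.** If $\sigma_k$ is bounded, then $\sum\eta_k<\infty$ is the condition $\sum\delta_k<\infty$ already imposed in [23]. Let $\kappa'$ be any constant with $\operatorname{dist}(x,\Omega)\le\kappa'\operatorname{dist}(0,\partial h(x))$ near $\bar x$. Then (19b) and (21) give $\nu\ge1/\kappa'$, so
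$$\frac1{1+\nu\sigma_k}\le\frac{\kappa'}{\kappa'+\sigma_k}<\frac{\kappa'}{\sqrt{\kappa'^2+\sigma_k^2}}.$$
The true factor is therefore smaller than the bound in [23]. Theorem 4.1 is also a lower bound: such a run converges superlinearly if and only if $\sigma_k\to\infty$.

**Remark 4.2.** The summability of $\eta_k$ cannot be weakened. Let $h(x)=\frac12(x-1)^2+|x|$. Then $\bar x=0$, $K=\mathbb R_+$, and the only eigenvalue is $1$. For $x^0>0$ and $\eta_k\in[0,1)$, the choice $y^{k+1}=x^k/(1+\sigma_k-\eta_k)-1$ satisfies (15) with equality. It gives
$$x^{k+1}=\frac{x^k}{1+\sigma_k/(1-\eta_k)}.$$
Hence $x^k/\pi_k(1)\to0$ whenever $\sum\eta_k=\infty$, and (19a) fails.

### 4.2 One Newton step for the subproblem

A Newton step on $\psi_k$ from the previous point $y^k$ does not suffice in general. In the example of Remark 4.2, suppose that $0<x^k<1$, $\sigma_k>1$, and the previous subproblem was solved exactly. Then $X_k$ vanishes near $y^k=x^k-1$, so the full Newton step leads to $y=-1$. There $X_k(y)=x^k$ and $\nabla\psi_k(y)\ne0$, and (15) fails for every $\eta_k$.

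We therefore linearize at $x^k$. Put $r_0:=1$ and $r_k:=\min\{1,\|s^k\|\}$ for $k\ge1$. These numbers are positive on a nonterminating run. Define
$$Z_k:=\{l:\|P_lx^k\|\le r_k^{1.1}\},\qquad V_k:=\{x:P_lx=0\ \forall l\in Z_k\}.$$
Identification rules such as those in [9, 22] use an exponent below one, which discards every term that vanishes at $\bar x$. Our exponent exceeds one, because the subproblem still depends on terms that tend to zero about as fast as the error.

For $l\notin Z_k$ let $a_l:=P_lx^k/\|P_lx^k\|$. The second order Taylor polynomial at $x^k$ of the retained part of $p$ is
$$p_k(x):=\sum_{l\notin Z_k}\omega_l\Big(\langle a_l,P_lx\rangle+\frac{\|(I-a_la_l^T)P_lx\|^2}{2\|P_lx^k\|}\Big).$$

---
**Algorithm 2:** A procedure for Step 1 of Algorithm 1

**Step 1.** By solving one positive definite linear system, compute
$$\hat x^k:=\arg\min_{x\in V_k}\Big\{\tfrac12\|Ax-b\|^2+p_k(x)+\tfrac1{2\sigma_k}\|x-x^k\|^2\Big\},\qquad\hat y^k:=A\hat x^k-b. \tag{24}$$

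**Step 2.** If $\hat y^k$ satisfies (15) with $\eta_k:=\frac12r_k^{0.2}$, return $y^{k+1}=\hat y^k$.

**Step 3.** Otherwise, apply any convergent method to $\min\psi_k$ until (15) holds with $\frac12r_k$ in place of $\eta_k$, and return the result.

---

For disjoint groups, Step 3 may use the semismooth Newton method of [23]. In general it may use gradient descent. Step 3 ends after finitely many steps when $x^k\notin\Omega$, because then $X_k(y)\ne x^k$ at the minimizer $y$ of $\psi_k$.

**Theorem 4.2.** *Consider a nonterminating run of Algorithm 1 that uses Algorithm 2 and has $\sigma_0\ge1$. Then the conclusions of Theorem 4.1 hold. If in addition*
$$\sigma_k\to\infty\quad\text{and}\quad\sigma_k=O(r_k^{-0.05}), \tag{25}$$
*then Step 3 of Algorithm 2 is executed only finitely often. Thus the iterates converge Q-superlinearly, and every sufficiently late iteration needs exactly one linear system and one proximal evaluation.*

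*Proof.* Every iteration satisfies (15) with $\eta_k=\frac12r_k^{0.2}$, so $\delta_k\le\frac12$. By (17), $r_k$ tends to zero at least geometrically. Hence $\sum\eta_k<\infty$, and Theorem 4.1 applies. In particular, $r_k\sim\nu t_k$.

Now assume (25). Let $k$ be large, and abbreviate $t=t_k$ and $\sigma=\sigma_k$. By (21) and (25),
$$\sigma=O(t^{-0.05}),\qquad t_{k+1}\ge ct^{1.05},\qquad t_{k+1}/t_k\to0.$$
By (23), Lemma 3.3 applies to the sequence $(w^k,\zeta^k)$ in (22), and we use its notation. We have $\pi_k(\nu_j)\ge(\nu_1/\nu_j)^k\pi_k(\nu_1)$, $\pi_k(\nu_1)\asymp t_k$ and $t_k^{1/k}\to0$. Therefore
$$c_{j,k}/t_k^{1.01}\to\infty\quad\text{for every }j. \tag{26}$$
The rest of the proof has four parts.

*Part 1: the sets $Z_k$ are eventually constant.* Let
$$Z:=\{l\in I_0:P_lv_j=0\ \forall j\},\qquad Y:=I_0\setminus Z.$$
By (22) and Lemma 3.3(a), both $x^k-\bar x$ and $w^k$ equal $\sum_jc_{j,k}v_j+O(t^{1.2})$. For $l\in Z$, this gives $\|P_lx^k\|=O(t^{1.2})$. For $l\in Y$, the first $j$ with $P_lv_j\ne0$ dominates, so $\|P_lx^k\|$ and $\|P_lw^k\|$ are at least $t^{1.01}$ by (26). For $l\notin I_0$, $\|P_lx^k\|$ stays away from zero. Hence $Z_k=Z$, and $V_k$ is a fixed subspace $V$ containing $\bar x$.

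For $l\in Y$ we have $0\ne P_lw^k\in\Gamma_l$, so $\Gamma_l=\mathbb R_+u_l$ and $\|u_l\|=\omega_l$. Define
$$L:=\{w\in V:P_lw\in\mathbb Ru_l\ \forall l\in Y\}.$$
For $w\in L$, both $w^k\pm\varepsilon w$ lie in $K$ when $\varepsilon>0$ is small. Thus $\zeta^k\perp L$. Lemma 3.3(c) gives $v_j\in L$ and $\mu_j\perp L$, so $Q_Lv_j=\nu_jv_j$.

Let $(w^\sharp,\zeta^\sharp)$ be the pair in Lemma 3.3(b), and let $\tilde w:=(I+\sigma Q_L)^{-1}\Pi_Lw^k$. Then
$$\|\tilde w-w^\sharp\|\le\|\xi^k\|,\qquad w^\sharp+\sigma(Qw^\sharp+\zeta^\sharp)=w^k-\xi^k,\qquad(w^\sharp,\zeta^\sharp)=O(t/\sigma). \tag{27}$$

*Part 2: the Newton point satisfies*
$$\hat x^k-\bar x=\tilde w+O(t^{1.45}). \tag{28}$$
For $w\in V$, let $\Phi(w)$ be the objective in (24) at $\bar x+w$, minus $\bar h$. Put
$$\Psi(w):=\tfrac12\langle w,Qw\rangle+\tfrac1{2\sigma}\|\bar x+w-x^k\|^2.$$
For $l\notin Z$, let $T_l$ be the second order Taylor polynomial of $\phi_l$ at $x^k$. Expand the square as in (4), and apply Taylor's theorem to the terms with $l\notin I_0$. Uniformly for $w\in V$ with $\|w\|\le2t$, this gives
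$$\Phi(w)=\Psi(w)+\sum_{l\in Y}T_l(\bar x+w)+O(t^3).$$

Fix $l\in Y$ and write $\ell:=\|P_lx^k\|\in[t^{1.01},Ct]$, $a:=a_l$ and $\bar a:=u_l/\omega_l$. By (7) and (21), $\operatorname{dist}(P_lx^k,\Gamma_l)=O(t^2)$. Hence $\|a-\bar a\|=O(t^2/\ell)=O(t^{0.99})$. With $\chi:=(I-aa^T)P_lw$, we compute
$$\begin{aligned}\frac{T_l(\bar x+w)}{\omega_l}&=\tfrac12\|a-\bar a\|^2\langle a,P_lw\rangle+\langle a-\bar a,\chi\rangle+\frac{\|\chi\|^2}{2\ell}\\&=\frac{\|\chi+\ell(a-\bar a)\|^2}{2\ell}+O(t^{2.98}).\end{aligned}$$
Moreover, $\chi+\ell(a-\bar a)=(I-\bar a\bar a^T)P_lw+O(t^{1.99})$. The common kernel in $V$ of the maps $(I-\bar a\bar a^T)P_l$, $l\in Y$, is $L$. Summing over $l\in Y$, we therefore get
$$\Phi(w)\ge\Psi(w)+\frac ct\operatorname{dist}^2(w,L)-Ct^{2.97},\qquad\text{and}\qquad\Phi(w)\le\Psi(w)+Ct^{2.97}\ \text{ if }w\in L.$$

The minimizer of $\Psi$ on $L$ is $w^\circ:=(I+\sigma Q_L)^{-1}\Pi_L(x^k-\bar x)$. It satisfies $\|w^\circ\|\le t$ and $w^\circ=\tilde w+O(t^{1.5})$. The gradient $\nabla\Psi(w^\circ)$ is $O(t)$ and is orthogonal to $L$. Hence, for $w\in V$ with $\|w\|\le2t$,
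$$\begin{aligned}\Phi(w)-\Phi(w^\circ)&\ge\frac{\|w-w^\circ\|^2}{2\sigma}-Ct\operatorname{dist}(w,L)+\frac ct\operatorname{dist}^2(w,L)-Ct^{2.97}\\&\ge\frac{\|w-w^\circ\|^2}{2\sigma}-Ct^{2.97}.\end{aligned}$$
When $\|w-w^\circ\|=t^{1.45}$, the right side is at least $ct^{2.95}-Ct^{2.97}>0$. Since $\Phi$ is convex, its minimizer lies within $t^{1.45}$ of $w^\circ$. This proves (28). It follows that
$$U:=x^k-\sigma A^*\hat y^k-(\bar x+\sigma\bar z)=w^k-\sigma A^*A\tilde w+O(t^{1.4}). \tag{29}$$

*Part 3: $\|\xi^k\|=O(t^{1.35})$.* The bound in Lemma 3.3(a) is too weak to pass the test in Step 2. To improve it, we show that every late iteration satisfies
$$\|e^{k+1}\|\le C(\|\xi^{k+1}\|+t^{1.4}). \tag{30}$$
If $\hat y^k$ is rejected, then $\|e^{k+1}\|\le r_k\|s^{k+1}\|=O(t^2)$, and (30) holds.

If $\hat y^k$ is accepted, then $x^{k+1}+\sigma z^{k+1}=x^k-\sigma A^*\hat y^k$. By (22),
$$U=(I+\sigma H)w^{k+1}+\sigma\zeta^{k+1}+O(t^{1.45}).$$
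Compare this with (29) and project onto $L$. Since $\zeta^{k+1}\perp L$ and $\Pi_Lw^k=\Pi_L(I+\sigma Q)\tilde w$, we get
$$\Pi_L(I+\sigma H)(w^{k+1}-\tilde w)=O(t^{1.4}).$$
Write $w^{k+1}-\tilde w=f_1+f_2$, with $f_1\in L$ and $f_2=\Pi_{L^\perp}w^{k+1}=\Pi_{L^\perp}\xi^{k+1}$. With $B:=H^{1/2}\Pi_L$, the last display reads
$$(I+\sigma B^*B)f_1=-\sigma B^*H^{1/2}f_2+O(t^{1.4}).$$
The nonzero singular values of $\sigma(I+\sigma B^*B)^{-1}B^*$ are $\sigma\tau/(1+\sigma\tau^2)\le1/\tau$, where $\tau$ runs over the nonzero singular values of $B$. This operator is therefore bounded uniformly in $\sigma$. Hence $\|w^{k+1}-\tilde w\|\le C(\|\xi^{k+1}\|+t^{1.4})$. As $e^{k+1}=A(\hat x^k-x^{k+1})$, (30) follows from (22) and (28).

Put $\beta_k:=\|\xi^k\|/t_k$. Combining (30), the first inequality in (23), Lemma 3.3(a) and $t_{k+1}\ge ct^{1.05}$, we obtain
$$\beta_k\le C(\beta_{k+1}+t_k^{0.35}).$$
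The second alternative of Lemma 3.2 is impossible, because $\beta_k=O(t_k^{0.2})$ and $t_k^{1/k}\to0$. Thus $\beta_k=O(t_k^{0.35})$, as claimed.

*Part 4: $\hat y^k$ is accepted.* By (27), (29) and Part 3,
$$U=w^\sharp+\sigma(Hw^\sharp+\zeta^\sharp)+O(t^{1.3}).$$
The pair $(w^\sharp,\zeta^\sharp)$ lies in $\operatorname{gph}N_K$. Proposition 3.1(b) therefore gives $(x',z')\in\operatorname{gph}\partial p$ with
$$x'=\bar x+w^\sharp+O(t^{1.5}),\qquad x'+\sigma z'=x^k-\sigma A^*\hat y^k+O(t^{1.3}).$$
We have $x'=\mathrm{Prox}_{\sigma p}(x'+\sigma z')$, and the proximal mapping is nonexpansive. Hence
$$X_k(\hat y^k)=\bar x+w^\sharp+O(t^{1.3}).$$
By (27), (28) and Part 3, also $\hat x^k=\bar x+w^\sharp+O(t^{1.35})$. Therefore
$$\nabla\psi_k(\hat y^k)=A\big(\hat x^k-X_k(\hat y^k)\big)=O(t^{1.3}).$$
On the other hand, $w^\sharp=o(t)$ gives $\|X_k(\hat y^k)-x^k\|\sim t$. So the right side of (15) is at least $ct^{0.2}\,t^{0.05}\,t=ct^{1.25}$. Thus $\hat y^k$ satisfies (15) for all large $k$. □

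### 4.3 Penalty rules and the linear system in (24)

Condition (25) can be met without knowing any constant of the problem. Take $\sigma_0\ge1$ in either of the following rules.

- Let $\sigma_k=\sigma_0\rho^k$ with $\rho>1$. Theorem 4.1 gives $r_k=\rho^{-k^2/2+O(k)}$, so (25) holds automatically.
- Let $\sigma_k=\max\{\sigma_{k-1},r_k^{-0.05}\}$. By Theorem 4.1, $r_k$ eventually decreases to zero, so $\sigma_k=r_k^{-0.05}$ for large $k$. Then (25) holds and $t_{k+1}\asymp t_k^{1.05}$.

Under the second rule, each run reaches $\|x^k-\bar x\|\le\varepsilon$ with $O(\log\log(1/\varepsilon))$ linear systems and proximal evaluations in total, as $\varepsilon\to0$. We have not optimized the exponents.

The step (24) can also be computed in $\mathbb R^m$. Write $p_k(x)=\langle q^k,x\rangle+\frac12\langle x,W_kx\rangle$ with $W_k$ symmetric, and let $M_k:=(I+\sigma_k\Pi_{V_k}W_k\Pi_{V_k})^{-1}\Pi_{V_k}$. The optimality condition for (24) gives
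$$(I+\sigma_kAM_kA^*)\,\hat y^k=AM_k(x^k-\sigma_kq^k)-b.$$
For (1) with disjoint groups, $M_k$ is block diagonal. By the Sherman–Morrison formula, each block is a multiple of a coordinate projection plus a positive semidefinite matrix of rank at most one. The sparse linear algebra of [23, Section 4.3] therefore applies to this system.

## 5 Conclusion

We have determined the exact asymptotic behaviour of the inexact ALM for SGLasso problems with arbitrary data and arbitrary groups. Under a summable relative tolerance, the error of a nonterminating run aligns with an eigenvector on a polyhedral cone and contracts by the factor $1/(1+\nu\sigma_k)$. A finer expansion shows that the resulting superlinear rate is attained with one linear system per iteration from some point on. Both theorems are asymptotic. We do not bound the iteration at which this behaviour begins, and we do not treat inexact evaluation of the proximal mapping.

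## References

[1] H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.* 116, 2009.

[2] D. P. Bertsekas. *Constrained Optimization and Lagrange Multiplier Methods*. Academic Press, 1982.

[3] L. Bungert and M. Burger. Asymptotic profiles of nonlinear homogeneous evolution equations of gradient flow type. *J. Evol. Equ.* 20, 2020.

[4] A. R. Conn, N. I. M. Gould and Ph. L. Toint. On the number of inner iterations per outer iteration of a globally convergent algorithm for optimization with general nonlinear equality constraints and simple bounds. In *Numerical Analysis 1991*, Longman, 1992.

[5] Y. Cui, D. Sun and K.-C. Toh. On the R-superlinear convergence of the KKT residuals generated by the augmented Lagrangian method for convex composite conic programming. *Math. Program.* 178, 2019.

[6] K. Deng. A semismooth Newton method for the proximal point equation in composite convex optimization. arXiv:2612.44569.

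[7] M. Díaz, P. Izquierdo Lehmann, H. Lu and J. Yang. Active set identification and rapid convergence for degenerate primal-dual problems. arXiv:2602.10436.

[8] A. L. Dontchev and R. T. Rockafellar. *Implicit Functions and Solution Mappings*, 2nd ed. Springer, 2014.

[9] F. Facchinei, A. Fischer and C. Kanzow. On the accurate identification of active constraints. *SIAM J. Optim.* 9, 1998.

[10] D. Fernández and M. Solodov. On the cost of solving augmented Lagrangian subproblems. *Math. Program.* 182, 2020.

[11] N. T. V. Hang and E. Sarabi. Convergence of augmented Lagrangian methods for composite optimization problems. arXiv:2307.15627.

[12] M. Hein and T. Bühler. An inverse power method for nonlinear eigenproblems with applications in 1-spectral clustering and sparse PCA. *NIPS*, 2010.

[13] A. J. Hoffman. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49, 1952.

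[14] J. Hu, T. Tian, S. Pan and Z. Wen. On the local convergence of the semismooth Newton method for composite optimization. arXiv:2211.01127.

[15] R. Jenatton, J. Mairal, G. Obozinski and F. Bach. Proximal methods for hierarchical sparse coding. *J. Mach. Learn. Res.* 12, 2011.

[16] C.-p. Lee and S. J. Wright. Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470.

[17] X. Li, D. Sun and K.-C. Toh. A highly efficient semismooth Newton augmented Lagrangian method for solving Lasso problems. *SIAM J. Optim.* 28, 2018.

[18] T. T. A. Nghia, N. V. Vo and K. V. H. Vu. A globally convergent Newton method with effective sets for convex composite optimization. arXiv:2610.31992.

[19] R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Math. Oper. Res.* 1, 1976.

[20] A. Seeger and M. Torki. On eigenvalues induced by a cone constraint. *Linear Algebra Appl.* 372, 2003.

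[21] R. Tomioka, T. Suzuki and M. Sugiyama. Super-linear convergence of dual augmented Lagrangian algorithm for sparsity regularized estimation. *J. Mach. Learn. Res.* 12, 2011.

[22] S. J. Wright. An algorithm for degenerate nonlinear programming with rapid local convergence. *SIAM J. Optim.* 15, 2005.

[23] Y. Zhang, N. Zhang, D. Sun and K.-C. Toh. An efficient Hessian based algorithm for solving large-scale sparse group Lasso problems. arXiv:1712.05910, December 2017.

[24] Z. Zhou and A. M.-C. So. A unified approach to error bounds for structured convex optimization problems. *Math. Program.* 165, 2017.
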